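\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1} }

\title{Constant Correlation against an Adaptive Adversary:\\
The Black-Scholes Volatility Needed for Convex Options on Many Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a hedging game with $d$ assets and zero interest, in which an adversary
picks every return from a common symmetric interval. We ask by what factor the
volatility must be raised so that the Black-Scholes price, under the least favorable
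\emph{constant} correlation matrix, bounds the adversarial price of every convex
Lipschitz European payoff. Let $s$ be the total volatility and suppose there are at
least $\max\{\log d,4s^2\}$ rounds. The factor is $\Theta(\sqrt{\log\log d})$ when
$s\sqrt{\log d}\le1$. It is $\Theta(1+(\log d)^{1/4}/\sqrt s)$ once $s\sqrt{\log d}$
exceeds a constant multiple of $\log\log d$, and in between it peaks at
$\Theta(\sqrt{\log d/\log\log d})$. For additive price moves and a Gaussian model that
resets its correlations in $m$ equal periods, the factor is
$\Theta(1+\sqrt{(\log\log d)/m})$. As a consequence, in online linear optimization with
losses in $[-1,1]^d$ and at least $C(\log d)^{3/2}$ rounds, the adversarial regret of every
compact convex action set is $O(\sqrt{\log\log d})$ times its i.i.d.\ regret, and this is tight.
\end{abstract}

\section{Introduction}
Many options are written on several assets. A basket call pays
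$\max\{\sum_i w_iS_i(T)-K,0\}$ at the expiration time $T$, and a best-of option pays the
largest of several such amounts. These payoffs are convex in the terminal prices.
The Black-Scholes model~\cite{BS} prices them from the volatilities of the assets and
one correlation matrix, which stays fixed for the life of the contract.

Lam and Liu~\cite{LL}, in the spirit of~\cite{AFW,Kol}, price options through a repeated
game in which nature picks each return from a known interval. They ask what ties such a
model to Black-Scholes. For one asset and a convex payoff the answer is complete: nature
does best by playing the binomial tree, and the price converges to the Black-Scholes price.

With many assets, nature also decides which of them move together, and it may revise this
decision in every round. A cautious seller could respond by using the least favorable
correlation matrix in the Black-Scholes formula and adding a margin to the volatility.
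This suggests two questions.

\smallskip
\emph{Q1. How large must the margin be for the resulting price to be safe for every convex payoff?}

\emph{Q2. How often must a Gaussian model change its correlations before a margin independent
of the number of assets is enough?}
\smallskip

Earlier work on several assets identifies special payoffs for which the robust price reduces
to a Black-Scholes price. Romagnoli and Vargiolu~\cite{RV} give sufficient conditions in
continuous time. Matsuda and Takemura~\cite{MT} treat supermodular payoffs, and submodular
payoffs on two assets; see also Kolokoltsov~\cite{Kol}. For arbitrary convex payoffs and
additive price moves, van Handel's form~\cite{vH} of Talagrand's subgaussian comparison
theorem gives a factor $O(\sqrt d)$. For positively homogeneous convex payoffs, the usual bound
on the maximum of $d$ martingales gives $O(\sqrt{\log d})$. The corresponding comparison of
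adaptive and i.i.d.\ adversaries in online learning was studied by Abernethy et al.~\cite{AABR}.
The closest precedent we know for our bounds comes from Banach space theory, where
Montgomery-Smith and Talagrand~\cite{MST} compare the cotype 2 constant and the
$(2,1)$-summing norm of an operator on $\ell_\infty^d$ up to a factor $\log\log d$.

\para{Our work and contribution.}
We consider convex Lipschitz European payoffs, zero interest, and one symmetric return
interval shared by all assets. Let $s$ be the total volatility, which plays the role of
$\sigma\sqrt T$, and suppose there are at least $\max\{\log d,4s^2\}$ rounds.

1. We answer Q1 (Theorem~\ref{thm:main}). Put $\lambda=s\sqrt{\log d}$. The volatility
must be multiplied by the following factor, where $C$ is a universal constant.
\begin{center}
\begin{tabular}{l|l}
$\lambda\le1$ & $\Theta(\sqrt{\log\log d})$\\
worst case over $s$ & $\Theta(\sqrt{\log d/\log\log d})$\\
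$\lambda\ge C\log\log d$ & $\Theta(1+(\log d)^{1/4}/\sqrt s)$
\end{tabular}
\end{center}
So at short maturities nature's freedom to revise correlations is worth only an iterated
logarithm, although no constant factor suffices. The factor is not monotone in the maturity.
It starts to grow exponentially in $\lambda$ when some asset becomes likely to lose most
of its value.

2. We answer Q2 for additive price moves (Theorem~\ref{thm:add}). With $m$ periods of constant
correlation the factor is $\Theta(1+\sqrt{(\log\log d)/m})$. Hence order $\log\log d$ periods
are necessary and sufficient for a dimension-free bound. The case $m=1$ determines the largest
gap between adversarial and i.i.d.\ regret in online linear optimization with losses in the
cube, given $C(\log d)^{3/2}$ rounds (Corollary~\ref{cor:olo}).

The upper bounds rest on a representation of an arbitrary adversary through a sampled
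scenario tree (Section~\ref{sec:rep}). The lower bounds use explicit best-of payoffs
(Section~\ref{sec:lower}). Our constants are large, and the constant in the exponential
growth is not determined. The results compare prices; they do not give an efficient way to
find the worst correlation matrix.

\section{Our model and main results}\label{sec:model}
Throughout, $d\ge16$, logarithms are natural, and $\Lambda=\log\log d$. The letters $c,C,d_0$
denote positive universal constants, and so do the constants implicit in $\Theta$. We write
$X\preceq Y$ if $\E f(X)\le\E f(Y)$ for all convex $f$. This holds whenever $X$ is distributed
as a conditional expectation of $Y$.

\para{Upper bound of the price.}
There are $d$ assets with initial price $1$, and $\tau$ rounds. In round $t$ the trader picks
dollar positions $\Delta_t\in\R^d$. Nature then picks $R_t\in[-\zeta,\zeta]^d$, and
$S_{t,i}=S_{t-1,i}(1+R_{t,i})$. Set $s=\zeta\sqrt\tau$ and $\lambda=s\sqrt{\log d}$.
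A \emph{payoff} is a convex Lipschitz function $g$ on $\R_+^d$. As in~\cite{LL}, its upper price is
\[
u(g)=\min_{\Delta_1}\max_{R_1}\cdots\min_{\Delta_\tau}\max_{R_\tau}\
g(S_\tau)-\sum_t\langle\Delta_t,R_t\rangle .
\]
The duality argument of~\cite{LL,MT} gives
\begin{equation}\label{eq:dual}
u(g)=\max\{\E g(S_\tau): S\text{ is a martingale with returns in }[-\zeta,\zeta]^d\},
\end{equation}
with a finitely supported maximizer. Indeed, if the next value function is convex, only the
corners of the cube matter. Linear programming duality then writes the current value as a maximum
over mean-zero laws on the corners, and this is again convex.

\para{The Black-Scholes benchmark.}
For a correlation matrix $\Gamma$, possibly singular, let $G^\Gamma\sim N(0,\Gamma)$. Define
\[
\BS_v(g)=\sup_\Gamma\E\, g\big((e^{vG_i^\Gamma-v^2/2})_{i\le d}\big),\qquad
v^*=\inf\{v\ge0: u(g)\le\BS_v(g)\text{ for all payoffs }g\}.
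\]
The factor in Q1 is $v^*/s$.

\begin{theorem}\label{thm:main}
For all $d\ge16$, $s>0$ and $\tau\ge\max\{\log d,4s^2\}$,
\[
c\min\{s\sqrt\Lambda\,e^{c\lambda},\ s+\sqrt\lambda\}\ \le\ v^*\ \le\
C\min\{s\sqrt\Lambda\,e^{C\lambda},\ s+\sqrt\lambda\}.
\]
\end{theorem}

This gives the table in the introduction. For $\lambda\le1$ the minimum has order
$s\sqrt\Lambda$. When $\lambda$ is at least a large multiple of $\Lambda$, we have
$se^{c\lambda}\ge\lambda$, and the minimum has order $s+\sqrt\lambda=s(1+\sqrt{\log d/\lambda})$.
Taking $\lambda$ of order $\Lambda$ gives the stated peak. No $s$ does worse: use the first
upper bound for $\lambda\le\Lambda/(4C)$ and the second otherwise.

\para{The additive game.}
Here the state starts at $0$, nature adds $R_t\in[-\tau^{-1/2},\tau^{-1/2}]^d$ to it in each
round, and a payoff is a convex Lipschitz function $h$ on $\R^d$. The upper price $u^+(h)$
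satisfies the analogue of~\eqref{eq:dual}. The benchmark has $m$ equal periods and picks a new
correlation matrix at the start of each:
\[
h_m=h,\qquad h_{r-1}(x)=\sup_\Gamma\E\,h_r(x+KG^\Gamma/\sqrt m),\qquad A_{m,K}(h)=h_0(0).
\]
Let $K_m^*$ be the infimum of those $K\ge0$ with $u^+(h)\le A_{m,K}(h)$ for all payoffs $h$.

\begin{theorem}\label{thm:add}
For all $d\ge16$, $\tau\ge\log d$ and $m\ge1$, we have $K_m^*=\Theta(1+\sqrt{\Lambda/m})$.
\end{theorem}

\para{Online linear optimization.}
In each of $\tau$ rounds a learner picks $a_t$ from a compact convex set $\mathcal A\subset\R^d$,
and nature picks a gain vector (a negated loss) $z_t\in[-1,1]^d$. Let
$h(x)=\max_{a\in\mathcal A}\langle a,x\rangle$. The regret is
$h(\sum_tz_t)-\sum_t\langle a_t,z_t\rangle$, and $\Reg(\mathcal A)$ is its minimax value.
The i.i.d.\ regret is that of a learner who knows the distribution:
\[
\Reg^{\rm iid}(\mathcal A)=\sup_{z_t\text{ i.i.d.}}\Big[\E\,h\Big(\sum_tz_t\Big)-\tau h(\E z_1)\Big].
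\]

\begin{corollary}\label{cor:olo}
Let $d\ge16$ and $\tau\ge C(\log d)^{3/2}$. Every compact convex $\mathcal A$ satisfies
$\Reg(\mathcal A)\le C\sqrt\Lambda\,\Reg^{\rm iid}(\mathcal A)$. Some $\mathcal A$ satisfies
$\Reg(\mathcal A)\ge c\sqrt\Lambda\,\Reg^{\rm iid}(\mathcal A)>0$.
\end{corollary}

\section{A representation of the adversary}\label{sec:rep}
We split time into $J$ blocks, and the move in each block into $J$ dyadic sizes. Later $J$ will
have order $\Lambda$. A constant correlation matrix can imitate any one of these $J^2$ pieces,
but treating the pieces separately is too costly. The main observation is that one random
matrix can imitate a whole \emph{diagonal} of pieces, along which the size doubles from each
block to the next. There are only $2J-1$ diagonals.

Let $n_j=2^{4^j}$. For $k,j\in[J]$ let $G_{k,j,1},\dots,G_{k,j,n_j}$ be standard Gaussians, all
independent, and let $I_{k,j}\in[n_j]$ be the index of the largest. We call $I_{k,j}$ a
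\emph{digit}, and say that it lies on diagonal $k-j$.

\begin{proposition}\label{prop:rep}
Let $X_0,\dots,X_\tau$ be a finitely supported martingale in $\R^d$, with $X_0$ constant and
$\|X_t-X_{t-1}\|_\infty\le a/\sqrt\tau$. Let $1\le J\le\tau$ and $b=a\sqrt{2/J}$.
There are stopping times $\kappa_i$ such that $Y_i=X_{\kappa_i,i}-X_{0,i}$ and
$Q_i=X_{\tau,i}-X_{\kappa_i,i}$ satisfy the following.
\begin{enumerate}
\item $|Y_i|\le8J2^Jb$ and $\Pr[Q_i\ne0]\le2Je^{-8\cdot4^J}$.
\item $Y\preceq b\sum_{|\ell|<J}\sum_{\sigma=\pm1}Z^{\ell,\sigma}$, where each coordinate of
$Z^{\ell,\sigma}$ has the form
\begin{equation}\label{eq:form}
\beta\,(\one\{I_{k,j}=r\}-1/n_j),\qquad k-j=\ell,\quad|\beta|\le2^{17+j}.
\end{equation}
The parameters $(k,j,r,\beta)$ may depend on the coordinate. They are functions of the digits on
diagonals below $\ell$ and of a finite random object $\mathcal T$ independent of the Gaussians.
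\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: blocks.} Split the rounds into $J$ consecutive blocks of at most $2\tau/J$ rounds.
Let $\kappa_i$ be the first time at which coordinate $i$ is more than $4\cdot2^Jb$ away from its
value at the start of the current block, or $\tau$ if there is no such time. Let $D_{k,i}$ be the
increment of the stopped coordinate over block $k$, and $\mathcal F_k$ the history through block
$k$. A single step has size at most $b$, so $|D_{k,i}|\le8\cdot2^Jb$. The maximal
Azuma--Hoeffding inequality gives part 1, and also
\[
\Pr[|D_{k,i}|>xb\mid\mathcal F_{k-1}]\le2e^{-x^2/2}.
\]

\emph{Step 2: bits.} Put $p_j=n_j^{-3}$. Say that $D_{k,i}$ has size $1$ if $|D_{k,i}|\le16b$, and
size $j\ge2$ if $4\cdot2^jb<|D_{k,i}|\le8\cdot2^jb$. For each $k,j,i$ and $\sigma=\pm1$ define
\[
\phi=\frac{\max\{\sigma D_{k,i},0\}}{2^{14+j}b}\,\one\{D_{k,i}\text{ has size }j\},\qquad
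\psi=p_j+\tfrac12\big(\phi-\E[\phi\mid\mathcal F_{k-1}]\big).
\]
We have $0\le\phi\le2^{-11}=2p_1$. For $j\ge2$ the tail bound gives
$\E[\phi\mid\mathcal F_{k-1}]\le2e^{-8\cdot4^j}\le2p_j$. Hence $\psi\in[0,1]$ in all cases.
Given the martingale, draw independent bits $B^\sigma_{k,j,i}$ with these means $\psi$.
Since $D_k$ has conditional mean zero, $Y=\sum_kD_k$ is the conditional expectation, given the
martingale, of
\begin{equation}\label{eq:bits}
2^{15}b\sum_{|\ell|<J}\sum_{\sigma=\pm1}\sigma\sum_j2^j(B^\sigma_{\ell+j,j}-p_j).
\end{equation}
Here and below $j$ ranges over those $j\in[J]$ with $\ell+j\in[J]$.

Call the moves in block $k$, together with its bits, the \emph{label} of that block. By
construction,
\begin{equation}\label{eq:mean}
\Pr[B^\sigma_{k,j,i}=1\mid\text{labels of blocks }1,\dots,k-1]=p_j .
\end{equation}

\emph{Step 3: a scenario tree.} We sample a tree of scenarios, as in the random tree method of
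Broadie and Glasserman~\cite{BG}. The tree $\mathcal T$ has depth $J$. The children of a node are
indexed by $[n_1]\times\dots\times[n_J]$. Their labels are independent samples of the next block's
label, conditional on the labels of their ancestors. Thus the address of a node at depth $k$ has
one entry for each pair $(k',j')\in[k]\times[J]$.

The digits $I_{k,j}$ select a path, which we call the \emph{spine}. Its labels have the original
joint law. In view of~\eqref{eq:bits}, it suffices to fix $\ell,\sigma,i$ and construct a variable
$Z$ of the form~\eqref{eq:form} with $|\beta|\le4\cdot2^j$ and
\begin{equation}\label{eq:goal}
\E[Z\mid\text{spine labels}]=\sum_j2^j(B_j-p_j),
\end{equation}
where $B_j$ is the bit $B^\sigma_{\ell+j,j,i}$ on the spine. We then set
$Z_i^{\ell,\sigma}=2^{15}\sigma Z$.

\emph{Step 4: one diagonal.} Refer to depth $\ell+j$ as \emph{level} $j$. A node at level $j$ is
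\emph{marked} if the bit $B^\sigma_{\ell+j,j,i}$ of its label is $1$. It is \emph{live} if its
address agrees with the digits on all diagonals below $\ell$. The spine is live. The free entries
in the address of a live node are those with $j'\le k'-\ell$. So the number $N_j$ of live nodes at
level $j$ is deterministic, and
\[
4^j\le\log_2N_j\le\sum_{t=1}^j\sum_{j'=1}^t4^{j'}\le2\cdot4^j .
\]
Therefore $\sum_jN_jp_j\le\sum_j1/n_j\le1/8$, and
\[
\gamma_j:=(1-1/n_j)(1-p_j)^{N_j-2}\prod_{j'>j}(1-p_{j'})^{N_{j'}}\ge3/4 .
\]
For a live node $e$ at level $j$, let $r(e)$ be entry $(\ell+j,j)$ of its address, and put
\[
y(e)=\sum_{j'<j}2^{j'}\big(\one\{\text{the ancestor of $e$ at level $j'$ is marked}\}-p_{j'}\big),
\qquad f(e)=2^j+\frac{y(e)}{1-p_j}.
\]
Then $|f(e)|\le3\cdot2^j$. Let $\mathcal E_e$ be the event that $e$ is marked and no other live
node at any level $\ge j$ is marked. These events are disjoint, so
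\[
Z=\sum_j\ \sum_{e\text{ live at level }j}\one_{\mathcal E_e}\,\frac{f(e)}{\gamma_j}\,
\big(\one\{I_{\ell+j,j}=r(e)\}-1/n_j\big)
\]
has the required form, with $\beta=0$ if none of them occurs.

To check~\eqref{eq:goal}, condition on all digits and on the spine labels. Generating the other
labels from the top down and using~\eqref{eq:mean}, we see that the marks off the spine are
independent, with probability $p_j$ at level $j$. Fix $j$, condition also on the marks at
levels $j'<j$, and write $\Pi=\prod_{j'>j}(1-B_{j'})(1-p_{j'})^{N_{j'}-1}$. Then
\[
\Pr[\mathcal E_e]=\begin{cases}
B_j(1-p_j)^{N_j-1}\,\Pi&\text{if $e$ is the spine node $e_j$},\\
(1-B_j)\,p_j(1-p_j)^{N_j-2}\,\Pi&\text{if $e$ is any other live node at level $j$}.
\end{cases}
\]
Live siblings share the value $f(e)$, and $r(e)$ takes each value in $[n_j]$ equally often among
them. Hence $\sum_ef(e)(\one\{I_{\ell+j,j}=r(e)\}-1/n_j)=0$, and we may subtract the second
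probability from every $\Pr[\mathcal E_e]$. Only the spine node remains, so level $j$ contributes
\[
f(e_j)\,(B_j-p_j)\prod_{j'>j}\frac{1-B_{j'}}{1-p_{j'}} .
\]
Finally, the partial sums $y_j=\sum_{j'\le j}2^{j'}(B_{j'}-p_{j'})$ satisfy
\[
y_j=f(e_j)(B_j-p_j)+y_{j-1}\frac{1-B_j}{1-p_j}.
\]
Unrolling this identity shows that the contributions add up to~\eqref{eq:goal}.
\end{proof}

\section{Black-Scholes bounds for convex payoffs}\label{sec:upper}
Call a positive random vector $X$ with mean one \emph{$v$-covered} if $\E g(X)\le\BS_v(g)$ for
every payoff $g$. Convex combinations and conditional expectations of $v$-covered vectors are
$v$-covered.

The basic example is $(e^{\langle w_i,G\rangle-|w_i|^2/2})_{i\le d}$, where $G$ is a standard
Gaussian vector and the vectors $w_i$ are independent of $G$ with $|w_i|\le v$. To see that it is
$v$-covered, condition on the $w_i$, raise every volatility to $v$ by independent mean-one
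lognormal factors, and apply Jensen's inequality. The same argument shows that $\BS_v(g)$ is
nondecreasing in $v$.

We need three building blocks, proved in Appendix~\ref{app:upper}. The first prescribes the
conditional mean of a lognormal variable.

\begin{lemma}\label{lem:cell}
Let $G$ be a standard Gaussian vector and $A$ a convex set of positive measure with
$\mu=\E[G_1\mid G\in A]>0$. If $y>0$ and $\log y\le\mu^2/2$, there is $\theta$ with
$|\theta|\le2|\log y|/\mu$ and $\E[e^{\theta G_1-\theta^2/2}\mid G\in A]=y$.
\end{lemma}

We mostly apply it to the event that one of $n\ge2$ coordinates is the largest. Then
$\mu=\mu_n:=\E\max_{r\le n}G_r\ge c\sqrt{\log n}$. In particular $\mu_{n_j}\ge c2^j$, and also
$\mu_{n_j}\ge\mu_{16}\ge1$. If $I$ is the index of the largest coordinate, symmetry gives
\begin{equation}\label{eq:select}
\E[e^{\theta G_r-\theta^2/2}\mid I]=1+(y-1)\frac{\one\{I=r\}-1/n}{1-1/n}.
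\end{equation}

The other two lemmas concern a finitely supported vector $U$ with $\E U_i=1$ and
$|\log U_i|\le H$ for all $i$.

\begin{lemma}\label{lem:bounded}
Every such $U$ is $C\min\{H,\sqrt H\}$-covered.
\end{lemma}

\begin{lemma}\label{lem:sparse}
Suppose also that $\Pr[U_i\ne1]\le p$ for all $i$. If $n\ge2$, $2np\le e^{-H}$ and
$4H\le\mu_n^2$, then $U$ is $(4H/\mu_n)$-covered.
\end{lemma}

We also use the following fact, which holds because $x+\delta(x-1)$ lies between $x$ and $x^2$:
\begin{equation}\label{eq:stretch}
|\log(x+\delta(x-1))|\le2|\log x|\qquad\text{for }x>0,\ 0\le\delta\le\min\{1,x\}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Affine payoffs have the same price in both models, so we may assume $g\ge0$ and
$g(1,\dots,1)=0$. Let $S$ be a finitely supported maximizer in~\eqref{eq:dual}.

\emph{Step 1: extreme scenarios.} Put $M_t=R_1+\dots+R_t$ and $\rho=\max_t\|M_t\|_\infty/s$.
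Since $\zeta\le1/2$, we have $|\log S_{t,i}|\le|M_{t,i}|+s^2$. Also
$\Pr[\rho>x]\le2de^{-x^2/2}$. Let $\rho_0=100(\sqrt{\log d}+s)$.

Fix an outcome with $\rho>\rho_0$, so that $|\log S_{\tau,i}|\le2s\rho$. Apply
Lemma~\ref{lem:cell} in dimension one with $A=(\rho/2,\infty)$, once for each asset. Since
$\mu\ge\rho/2$, we get a lognormal vector with volatilities at most $8s$ whose conditional mean on
$A$ is this value of $S_\tau$. The set $A$ has Gaussian measure at least $e^{-\rho^2/4}$, so
Jensen's inequality gives $g(S_\tau)\le e^{\rho^2/4}\BS_{8s}(g)$. Integrating the tail of $\rho$,
\[
\E[e^{\rho^2/4};\rho>\rho_0]\le4de^{-\rho_0^2/4}\le e^{-\rho_0^2/8}=:\eta .
\]
Let $S'$ be $S$ stopped when $\|M_t\|_\infty$ first exceeds $s\rho_0$, and let
$X_t=1+(S'_t-1)/(1-\eta)$. Convexity gives $g(S'_\tau)\le(1-\eta)g(X_\tau)$. Hence
\[
u(g)\le\eta\,\BS_{8s}(g)+(1-\eta)\E g(X_\tau),
\]
and it remains to cover $X_\tau$. We have $|\log S'_{t,i}|\le2s\rho_0$ and
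$2\eta\le e^{-2s\rho_0}$. By~\eqref{eq:stretch}, the martingale $X$ satisfies
\[
|\log X_{t,i}|\le H:=4s\rho_0=400(\lambda+s^2),\qquad\|X_t-X_{t-1}\|_\infty\le2e^Hs/\sqrt\tau .
\]

\emph{Step 2: long maturities.} Lemma~\ref{lem:bounded} now gives $v^*\le C(s+\sqrt\lambda)$.
It remains to prove $v^*\le Cs\sqrt\Lambda e^{C\lambda}$. This follows at once if
$s\ge\sqrt{\log d}$. Otherwise $H\le800\lambda$, and Lemma~\ref{lem:bounded} gives
$v^*\le C\lambda=Cse^{\Lambda/2}$. That is enough if $d<d_0$ or $H>\Lambda/20$. So assume that $d$
is large and $H\le\min\{800\lambda,\Lambda/20\}$.

\emph{Step 3: short maturities.} Let $J$ be the largest integer with
\[
2^J\le2^{-24}e^{-3H}\sqrt{\log d/\Lambda}.
\]
Then $J\le\Lambda\le\tau$ and $4^J\ge\sqrt{\log d}$. Apply Proposition~\ref{prop:rep} with
$a=2e^Hs$. With $\omega=e^{-H}/4$, write
\[
X_\tau=\omega V+(1-\omega)U,\qquad V=1+Y/\omega,\qquad U=1+Q/(1-\omega).
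\]
We cover $V$ and $U$ separately.

Let $\alpha=(4J-2)b/\omega\le46e^{2H}s\sqrt\Lambda$. By part 2 of the proposition, $V$ is
dominated in convex order by the average of the $4J-2$ vectors $1+\alpha Z^{\ell,\sigma}$.
Our choice of $J$ gives
\[
\alpha2^{17+J}\le\tfrac{46}{128}\lambda e^{-H}\le\tfrac12 .
\]
So $|\alpha\beta|\le1/2$ in~\eqref{eq:form}. By Lemma~\ref{lem:cell} and~\eqref{eq:select}, each
coordinate of $1+\alpha Z^{\ell,\sigma}$ is the conditional mean, given $\mathcal T$ and the
digits, of $e^{\theta G_{k,j,r}-\theta^2/2}$ for some
$|\theta|\le4\alpha|\beta|/\mu_{n_j}\le C\alpha$. The parameters are independent of the Gaussians
on diagonal $\ell$. Thus each of these vectors, and hence $V$, is $C\alpha$-covered.

By part 1, $|V_i-1|\le8\alpha2^J\le1$. So $U_i\ge X_{\tau,i}-2\omega\ge e^{-H}/2$. Also
$|U_i-1|\le\frac43(e^H-e^{-H})\le3He^H$. Together these give
\[
|\log U_i|\le H':=6He^{2H}\le\Lambda(\log d)^{1/10}.
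\]
Optional stopping gives $\E U_i=1$. Since $4^J\ge\sqrt{\log d}$ and $d$ is large,
Lemma~\ref{lem:sparse} applies with $H'$, $n=n_J$ and $p=2Je^{-8\cdot4^J}$. It covers $U$ with
volatility
\[
CH'2^{-J}\le CHe^{5H}\sqrt{\Lambda/\log d}\le Ce^{5H}s\sqrt\Lambda .
\]
As $H\le800\lambda$, both volatilities are at most $Cs\sqrt\Lambda e^{C\lambda}$.
\end{proof}

\section{Payoffs that separate the two prices}\label{sec:lower}
We first note that $v^*\ge s$. Under independent returns $\pm\zeta$ we have
$\E[-\log S_{\tau,1}]\ge s^2/2$, whereas the Black-Scholes value of $-\log x_1$ is $v^2/2$.
Replacing $-\log x_1$ by its tangent below $(1-\zeta)^\tau$ gives a Lipschitz payoff, preserves the
first value and lowers the second. This proves the lower bound in Theorem~\ref{thm:main} when
$d<d_0$ or $s\ge\sqrt{\log d}$. From now on $d$ is large and $s\le\sqrt{\log d}$.

Our payoff lets the holder name a scenario at expiration. Nature reveals the scenario gradually
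and collects a profit at each of $J$ scales. A Gaussian vector can profit only at the scales that
match the probability of the named scenario. We begin by grouping rounds into larger moves.
Both lemmas of this section are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:coarse}
Let $q\ge1$, $0\le a\le c\min\{1,\zeta\sqrt q\}$ and $\sigma\in\{0,\pm1\}^d$. In $q$ rounds of
martingale play, nature can generate a fair sign $\xi$ such that the growth factor of asset $i$ has
conditional mean $1+\sigma_ia\xi$ given $\xi$. In the additive game, with $\zeta=\tau^{-1/2}$, it
can make the conditional mean of the increment $\sigma_ia\xi$.
\end{lemma}

\para{The adversary.}
Nature reveals fair signs $\eps=(\eps_1,\dots,\eps_n)$ in order. They are split into consecutive
segments $P_0,\dots,P_J$ of lengths $w_0=\lfloor\frac14\log d\rfloor$ and $w_1,\dots,w_J$. We use
two choices:
\[
\text{(S)}\quad J=\lfloor\Lambda/12\rfloor,\ w_j=4^{2J-j};\qquad\qquad\text{(L)}\quad J=1,\ w_1=1 .
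\]
In both cases $\sqrt{w_j}\le(\log d)^{1/8}$ and $t_j:=w_j+\dots+w_J\le2w_j$ for $j\ge1$.
Spend half of the rounds on $P_0$ and share the rest equally among the other segments, rounding
down. By Lemma~\ref{lem:coarse}, each sign in $P_j$ can drive a move of amplitude $a_j$, where
\[
a_0=c\min\{1,s/\sqrt{w_0}\},\qquad a_j=c\min\{1,s/\sqrt{Jw_j}\}\quad(j\ge1).
\]
There are two kinds of assets.
\begin{itemize}
\item For each $y\in\{\pm1\}^{P_0}$, asset $(0,y)$ moves only during $P_0$. It uses the direction
$\sigma=-y_k$ for sign $k$.
\item Let $j\ge1$, let $\chi$ be a product of some of the $n-t_j$ signs before $P_j$, and let $y$ be
a value for the last $t_j$ signs. Asset $(j,\chi,y)$ moves only during $P_j$. It uses the direction
$\sigma=\chi(\eps)y_k$ for sign $k$.
\end{itemize}
This uses at most $(J+1)2^n\le d$ assets, and the others stay constant. For a price vector $x$ define
\[
F(\eps,x)=x_{(0,\eps|P_0)},\qquad
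T_j(\eps,x)=2^{-(n-t_j)}\sum_\chi\chi(\eps)\big(x_{(j,\chi,\eps^{(j)})}-1\big),
\]
where $\eps^{(j)}$ consists of the last $t_j$ signs. The coefficients of $T_j$ form a Walsh wavelet
packet basis~\cite{CW}; we use only their size and orthogonality.

Let $x(\eps)=\E[S_\tau\mid\eps]$. Its coordinate $(0,\eps|P_0)$ is $(1-a_0)^{w_0}$, and its
coordinate $(j,\chi,\eps^{(j)})$ is $(1+\chi(\eps)a_j)^{w_j}$. So for a universal $c_1\in(0,1]$,
\begin{equation}\label{eq:adv}
F(\eps,x(\eps))\le e^{-c_1\lambda},\qquad
T_j(\eps,x(\eps))\ge1-(1-a_j)^{w_j}\ge c\min\{1,s\sqrt{w_j/J}\}.
\end{equation}
By~\eqref{eq:dual} and Jensen's inequality, $u(g)\ge\E g(x(\eps))$ for every payoff $g$.

\para{The Black-Scholes side.}
Let $L_i=e^{vG_i^\Gamma-v^2/2}$ with $v>0$. Let $\hat\eps\in\{\pm1\}^n$ be any measurable function
of $G^\Gamma$. Put $z_\eps=\sqrt{2\log(1/\Pr[\hat\eps=\eps])}$ and $\hat z=z_{\hat\eps}$.

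\begin{lemma}\label{lem:static}
For all $i$, $j\ge1$, $z\ge0$ and all $\eps$ of positive probability,
\begin{gather}
e^{-vz_\eps-v^2/2}\le\E[L_i\mid\hat\eps=\eps]\le e^{vz_\eps},\label{eq:heavy}\\
\E[T_j(\hat\eps,L);\hat z\ge z]\le2^{w_j}e^{-z^2/12}\sqrt{e^{2v^2}-1}.\label{eq:light}
\end{gather}
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose $u(g)\le\BS_v(g)$ for all payoffs $g$. Put $C_1=16/c_1$.

\emph{Case 1: $\lambda\le C_1\Lambda$.} If $v>(\log d)^{-1/8}$, then
$v\ge s\sqrt\Lambda e^{\lambda/(4C_1)}$ for large $d$, and we are done. Otherwise use choice (S),
so that $v\sqrt{w_j}\le1$ for all $j\ge1$.

By~\eqref{eq:light}, the event $\hat z\ge5\sqrt{w_j}$ contributes at most $3ve^{-w_j}$ to
$\E T_j(\hat\eps,L)$. If $z_\eps<5\sqrt{w_j}$, then $vz_\eps\le5$, and~\eqref{eq:heavy} gives
$\E[T_j(\eps,L)\mid\hat\eps=\eps]\le Cv(z_\eps+1)$. The numbers $\sqrt{w_j}$ are distinct powers
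of two, so
\[
\sum_{j:\,5\sqrt{w_j}>z}\frac{z+1}{\sqrt{w_j}}\le12\qquad\text{for every }z\ge0 .
\]
Writing $T=\sum_{j\ge1}T_j/\sqrt{w_j}$, we obtain, for every $0<v\le(\log d)^{-1/8}$,
\begin{equation}\label{eq:T}
\E T(\hat\eps,L)\le C_2v\Pr[v\hat z\le5]+6ve^{-4^J}.
\end{equation}
On the other hand,~\eqref{eq:heavy} gives $\E F(\hat\eps,L)\ge e^{-6}\Pr[v\hat z\le5]$. Consider
\[
g(x)=\max_\eps\big[T(\eps,x)-e^6C_2v\,F(\eps,x)\big].
\]
Taking $\hat\eps$ to be a maximizer at $x=L$ gives $\BS_v(g)\le6ve^{-4^J}$. For large $d$ we have
$s\sqrt{w_j}\le1$ for $j\ge1$, so~\eqref{eq:adv} gives
$u(g)\ge cs\sqrt J-e^6C_2ve^{-c_1\lambda}$. Also $4^J\ge\lambda$ for large $d$. Comparing the two
prices yields $v\ge cs\sqrt\Lambda e^{c_1\lambda}$.

\emph{Case 2: $\lambda>C_1\Lambda$.} Use choice (L). Put $\gamma=c_1/8$ and suppose
$v\le\gamma\sqrt\lambda$. Consider
\[
g(x)=\max_\eps\big[T_1(\eps,x)-e^{3\gamma\lambda}F(\eps,x)\big].
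\]
If $z_\eps<\sqrt\lambda$, then by~\eqref{eq:heavy} the conditional mean of $T_1$ is at most
$e^{\gamma\lambda}$ and that of $F$ is at least $e^{-2\gamma\lambda}$. Such $\eps$ contribute
nothing positive to the price. By~\eqref{eq:light},
\[
\BS_v(g)\le2e^{-\lambda/12+\gamma^2\lambda}\le2e^{-\lambda/16}\le2/\log d .
\]
But~\eqref{eq:adv} gives
$u(g)\ge c\min\{1,s\}-e^{-c_1\lambda/2}\ge c/\sqrt{\log d}-1/\log d$. This is a contradiction for
large $d$. So $v>\gamma\sqrt\lambda$, and we already know that $v\ge s$.
\end{proof}

The payoffs in both cases are maxima of at most $d$ affine functions. Adding a linear function
makes them nondecreasing, so a monotonicity assumption like the one in~\cite{LL} would not improve
the theorem.

\section{Changing correlations and online learning}\label{sec:add}
\begin{proof}[Proof of Theorem~\ref{thm:add}]
\emph{Upper bound.} Assume $h\ge0$ and $h(0)=0$. Apply Proposition~\ref{prop:rep} to an optimal
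martingale, with $a=1$ and $J=\lceil\Lambda\rceil$. By convexity,
\[
3u^+(h)\le\E h(3Q)+\sum_{\sigma=\pm1}\E h\Big(3b\sum_\ell Z^{\ell,\sigma}\Big).
\]
We bound each of the three terms by $A_{m,K}(h)$.

The functions $h_r$ are convex, and $h_r\ge h$. If $W$ is a centered Gaussian vector with
coordinate variances at most $kK^2/m$, and $r+k\le m$, then
\begin{equation}\label{eq:step}
\E h_{r+k}(x+W)\le h_r(x).
\end{equation}
Indeed, add independent noise to equalize the variances and keep $\Gamma$ fixed for $k$ periods.

Since $4^J\ge\log d$, we have $\Pr[Q\ne0]\le1/d$. With Azuma's inequality this gives
\[
\Pr[\|Q\|_\infty>x]\le\min\{1/d,\,2de^{-x^2/2}\}\le\sqrt2e^{-x^2/4}.
\]
Fix a vector $y$ with $\|y\|_\infty=x>0$, let $G$ be a standard Gaussian variable, and let
$K\ge12$. On the event $G\ge x/4$, convexity gives $h(KGy/x)\ge(K/12)h(3y)$. This event has
probability at least $ce^{-x^2/16}$. By~\eqref{eq:step},
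$h(3y)\le(C/K)e^{x^2/16}A_{m,K}(h)$. Taking $y=Q$ and averaging gives
$\E h(3Q)\le A_{m,K}(h)$ once $K$ is a large constant.

Now fix $\sigma$. We have
\[
\E[G_{k,j,r}\mid I_{k,j}]=\mu_{n_j}\frac{\one\{I_{k,j}=r\}-1/n_j}{1-1/n_j}.
\]
So $Z^{\ell,\sigma}$ is the conditional mean, given $\mathcal T$ and all digits, of a vector
$W^\ell$ with coordinates $\theta G_{k,j,r}$ and $|\theta|\le C$. Given $\mathcal T$ and the
Gaussians on diagonals below $\ell$, the vector $W^\ell$ is centered Gaussian and the earlier
vectors are known.

Let $m'=\min\{m,2J\}$. Split the diagonals into $q\le4J/m'$ classes of size at most $m'$. By
convexity it suffices to bound $\E h(3bq\sum_\ell W^\ell)$, where $\ell$ runs over one class. This
sum has at most $m'$ conditionally Gaussian steps, with coordinate variances at most
$Cb^2q^2\le CJ/m'^2$. Give each step $\lfloor m/m'\rfloor$ periods, which allows a variance of at
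least $K^2/(2m')$. If $K\ge C\sqrt{J/m'}$, repeated use of~\eqref{eq:step} bounds the expectation
by $A_{m,K}(h)$. Hence $K_m^*\le C(1+\sqrt{\Lambda/m})$.

\emph{Lower bound.} The payoff $|x_1|$ and a simple random walk give $K_m^*\ge c$, which suffices
for $d<d_0$. For large $d$, use choice (S) of Section~\ref{sec:lower} with $s=1$ and additive moves,
and take the support function
\begin{equation}\label{eq:h}
h(x)=\max_\eps T(\eps,1+x).
\end{equation}
Nature obtains $u^+(h)\ge\sum_ja_jw_j/\sqrt{w_j}\ge c\sqrt J$. For any $\Gamma$, let $\hat\eps$
attain the maximum in $h(G^\Gamma)$. Divide~\eqref{eq:T} by $v$ and let $v\to0$ to get
$\E h(G^\Gamma)\le C$. Since $h$ is subadditive and positively homogeneous,
$A_{m,K}(h)\le m\cdot CK/\sqrt m$. Therefore $K_m^*\ge c\sqrt{\Lambda/m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:olo}]
Translate $\mathcal A$ so that it contains $0$, and put $w(h)=\sup_\Gamma\E h(G^\Gamma)$. We show that
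\[
\Reg(\mathcal A)=\Theta(\sqrt\tau\,u^+(h)),\qquad\Reg^{\rm iid}(\mathcal A)=\Theta(\sqrt\tau\,w(h)).
\]
The upper bound then follows from Theorem~\ref{thm:add} with $m=1$. Tightness follows from the
example~\eqref{eq:h}, or from a segment when $d<d_0$.

By the minimax duality of~\cite{AABR}, $\Reg(\mathcal A)$ is the supremum of
$\E[h(\sum_tz_t)-\sum_th(\bar z_t)]$ over all joint laws of the $z_t$, where
$\bar z_t=\E[z_t\mid z_1,\dots,z_{t-1}]$. Martingale differences give
$\Reg(\mathcal A)\ge\sqrt\tau u^+(h)$. Subadditivity gives
$\Reg(\mathcal A)\le\sup\E h(\sum_t(z_t-\bar z_t))\le2\sqrt\tau u^+(h)$.

Let the $z_t$ be i.i.d., and let $\xi_t$ and $\gamma_t$ be independent signs and standard Gaussians.
By subadditivity, symmetrization and Jensen's inequality,
\[
\E h\Big(\sum_tz_t\Big)-\tau h(\E z_1)\le2\E h\Big(\sum_t\xi_tz_t\Big)
\le\sqrt{2\pi}\,\E h\Big(\sum_t\gamma_tz_t\Big)\le\sqrt{2\pi\tau}\,w(h).
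\]
For the converse, take independent $G_t\sim N(0,\Gamma)$ and $z_t=\sin G_t$ coordinatewise. With
$G=\tau^{-1/2}\sum_tG_t$, we have $\E[z_t\mid G]=e^{-(1-1/\tau)/2}\sin(G/\sqrt\tau)$. The function
$h$ is nonnegative and is $D$-Lipschitz in the maximum norm, where
$D=\max_{a\in\mathcal A}\|a\|_1$. Correlation matrices of rank one show that
$D\le\sqrt{2\pi}\,w(h)$. By Jensen's inequality and $|\sin x-x|\le|x|^3/6$,
\[
\E h\Big(\sum_tz_t\Big)\ge e^{-1/2}\sqrt\tau\Big(\E h(G)-\frac{D\,\E\|G\|_\infty^3}{6\tau}\Big).
\]
Since $\E\|G\|_\infty^3\le C(\log d)^{3/2}$, our assumption on $\tau$ makes the subtracted term at
most $w(h)/2$. Now take the supremum over $\Gamma$.
\end{proof}

\appendix
\section{Proofs of the lemmas for the upper bound}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:cell}}
The conditional mean equals $f(\theta)=\Pr[G+\theta e_1\in A]/\Pr[G\in A]$. Marginals of
log-concave functions are log-concave~\cite{Pre}, so $\log f$ is concave. Its derivative at $0$ is
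$\mu$. Together with Jensen's inequality, this gives
\[
e^{\theta\mu-\theta^2/2}\le f(\theta)\le e^{\theta\mu}.
\]
Put $\theta_1=2(\log y)/\mu$. If $y\ge1$, then $0\le\theta_1\le\mu$ and $f(\theta_1)\ge y$. If
$y<1$, then $f(\theta_1)\le y$. Since $f(0)=1$, the claim follows by continuity.\qed

\subsection{Proof of Lemma~\ref{lem:bounded}}
First let $H\le1/20$, and let $U'$ be an independent copy of $U$. The numbers $y_i=1+U_i-U_i'$
satisfy $|\log y_i|\le4H\le1/\pi$. Apply Lemma~\ref{lem:cell} with $A=(0,\infty)$ and a Gaussian
$G$ independent of $U,U'$. It shows that $1+\operatorname{sign}(G)(U-U')$ is $CH$-covered. This
vector has the law of $1+U-U'$, whose conditional mean given $U$ is $U$.

It remains to treat $H\ge1$, since intermediate values can be raised to $1$. By unbiased random
rounding we may assume that each $U_i$ is either $e^H$ (high) or $e^{-H}$ (low). It is high with
probability $p=1/(1+e^H)$. Take $n=\lceil e^{4H}\rceil+1$, so that
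$\delta:=(1-p)^{n-1}\le e^{-H}/2$. Let $U^1,\dots,U^n$ be independent copies of $U$. Independently,
let $I$ be the index of the largest of $n$ standard Gaussians $G_1,\dots,G_n$.

For each asset $i$, pick $r$ uniformly among the copies in which it is high, and set
$L_i=e^{\theta G_r-\theta^2/2}$. Set $L_i=1$ if there is no such copy. Then $L$ is
$|\theta|$-covered, and $\E[L_i\mid I,U^I]$ depends only on whether $U_i^I$ is high or low. In the
low case it equals
\[
\delta+(1-\delta)\frac{\Pr[G_1+\theta<\max_{r\ge2}G_r]}{1-1/n}.
\]
This is $1$ at $\theta=0$ and at most $\delta+2ne^{-\theta^2/4}$ for $\theta\ge0$. So it equals
$e^{-H}$ for some $0\le\theta\le C\sqrt H$. Since $\E L_i=1$, the value in the high case is then
$e^H$. Thus $\E[L\mid I,U^I]=U^I$, which has the law of $U$.\qed

\subsection{Proof of Lemma~\ref{lem:sparse}}
Take $U^1,\dots,U^n$, the Gaussians and $I$ as in the previous proof. Define $\delta_i$ by
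$1+\delta_i=\Pr[U_i=1]^{-(n-1)}$, so that $0\le\delta_i\le2np\le e^{-H}$.

Suppose exactly one copy $r$ has $U_i^r\ne1$. Put $y=1+(1+\delta_i)(U_i^r-1)$.
By~\eqref{eq:stretch}, $|\log y|\le2H\le\mu_n^2/2$. Let $L_i=e^{\theta G_r-\theta^2/2}$, where
$|\theta|\le4H/\mu_n$ comes from Lemma~\ref{lem:cell}. In all other cases let $L_i=1$.
By~\eqref{eq:select},
\[
\E[L_i\mid I,U^1,\dots,U^n]=1+(1+\delta_i)\sum_r(U_i^r-1)\,
\one\{U_i^{r'}=1\text{ for all }r'\ne r\}\,\frac{\one\{I=r\}-1/n}{1-1/n}.
\]
Now condition only on $I$ and $U^I$. A term with $r\ne I$ has the independent centered factor
$U_i^r-1$, so it vanishes. The term with $r=I$ contributes $U_i^I-1$. Hence
$\E[L\mid I,U^I]=U^I$, and $L$ is $(4H/\mu_n)$-covered.\qed

\section{Proofs of the lemmas for the lower bound}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:coarse}}
By leaving one round idle if necessary, assume that $q$ is odd. Nature draws fair signs
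$\xi_1,\dots,\xi_q$ and plays the returns $\sigma_ix\xi_t$, for some $0\le x\le\zeta$. Let $\xi$ be
their majority. The product $\prod_t(1+x\xi_t)$ is the density of independent signs with mean $x$.
So the growth factor has conditional mean $1+\sigma_i\xi\,a(x)$, where $a(x)$ is the mean of the
majority of such biased signs. We have $a(0)=0$ and
\[
a'(x)=q\binom{q-1}{(q-1)/2}\Big(\frac{1-x^2}4\Big)^{(q-1)/2}\ge c\sqrt q
\qquad\text{for }0\le x\le\frac1{2\sqrt q}.
\]
Thus $a(x)$ takes every required value. In the additive game the conditional mean is
$\sigma_i\xi x\,\E|\sum_t\xi_t|$, and $\E|\sum_t\xi_t|\ge c\sqrt q$.\qed

\medskip
In Section~\ref{sec:lower} the directions $\sigma$ depend only on earlier majorities. The groups of
rounds are therefore independent given $\eps$, so these conditional means multiply. In the additive
game they add.

\subsection{Proof of Lemma~\ref{lem:static}}
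Write $G_i^\Gamma=\langle e_i,G\rangle$, with unit vectors $e_i$ and a standard Gaussian vector $G$.
Let $A_\eps=\{\hat\eps=\eps\}$ and $\pi_\eps=\Pr[A_\eps]=e^{-z_\eps^2/2}$.

For $t>0$, Jensen's inequality gives $\exp(-t\,\E[G_i^\Gamma\mid A_\eps])\le e^{t^2/2}/\pi_\eps$.
Optimizing over $t$ gives $\E[G_i^\Gamma\mid A_\eps]\ge-z_\eps$. A second use of Jensen's
inequality proves the lower bound in~\eqref{eq:heavy}. If $z_\eps\le v$, the upper bound follows
from $\E[L_i\mid A_\eps]\le1/\pi_\eps$. Otherwise take $r=z_\eps/v>1$, and note that
\[
\E[L_i\mid A_\eps]\le(\E L_i^r/\pi_\eps)^{1/r}=e^{(r-1)v^2/2+z_\eps^2/(2r)}\le e^{vz_\eps}.
\]

For~\eqref{eq:light}, let $i$ range over the $2^n$ assets $(j,\chi,y)$, and put
$\varphi_i(\eps)=2^{t_j}\chi(\eps)\one\{\eps^{(j)}=y\}$. Then
\[
T_j(\eps,x)=2^{-n}\sum_i\varphi_i(\eps)(x_i-1),\qquad
2^{-n}\sum_i\varphi_i(\eps)\varphi_i(\eps')=2^{t_j}\one\{\eps=\eps'\}.
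\]
Let $\mathcal Nf(x)=\E f((x+G)/\sqrt2)$. This operator is self-adjoint for the Gaussian measure,
and Nelson's hypercontractive inequality~\cite{Nel} states that
$\|\mathcal Nf\|_2\le\|f\|_{3/2}$. We have $L_i-1=\mathcal N(L_i'-1)$ with
$L_i'=e^{\sqrt2v\langle e_i,G\rangle-v^2}$, and $\|L_i'-1\|_2^2=e^{2v^2}-1$.

Set $f_i=\sum_{\eps:z_\eps\ge z}\varphi_i(\eps)\one_{A_\eps}$. By Cauchy--Schwarz,
\[
\E[T_j(\hat\eps,L);\hat z\ge z]=2^{-n}\sum_i\E[(\mathcal Nf_i)(L_i'-1)]
\le\sqrt{e^{2v^2}-1}\,\Big(2^{-n}\sum_i\|\mathcal Nf_i\|_2^2\Big)^{1/2}.
\]
By orthogonality and hypercontractivity,
\[
2^{-n}\sum_i\|\mathcal Nf_i\|_2^2=2^{t_j}\sum_{z_\eps\ge z}\|\mathcal N\one_{A_\eps}\|_2^2
\le2^{t_j}\sum_{z_\eps\ge z}\pi_\eps^{4/3}\le2^{t_j}e^{-z^2/6}.
\]
Since $t_j\le2w_j$, this proves~\eqref{eq:light}.\qed

\end{document}
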